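\documentclass[twocolumn,10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{txfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\begin{document}
\title{A Short Proof of the Asymptotic Existence Bound for Relative
Generalized Hamming Weight\\ at Positive Leakage Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}

\begin{abstract}
Matsumoto showed in 2014 that, over every finite field, there exist nested
linear codes whose $t$-th RGHW (relative generalized Hamming weight)
asymptotically attains the Singleton bound, provided that $t$ is a fixed
positive fraction of the length $n$. We give a short self-contained proof,
which counts neither subspaces nor matrices of a given rank. One union
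bound over pairs of disjoint coordinate sets produces a code whose $t$-th
RGHW is within $2n/t$ of the Singleton bound, for all subcodes and all
admissible $t$ at once. The theorem follows by substitution, with an
explicit sufficient length that does not depend on the field.
\end{abstract}

\section{Introduction}
A pair of linear codes $C_2 \subset C_1 \subset \mathbf{F}_q^n$ defines a
ramp secret sharing scheme \cite{chen07}. Its leakage and reconstruction
thresholds are determined \cite{kurihara12,geil14} by the relative
generalized Hamming weights (RGHW) \cite{luo05} of the pair and of its dual.
Matsumoto \cite[Theorem 9]{matsumoto14} proved that for every $q$ the
Singleton bound on the $t$-th RGHW is asymptotically attainable when the
leakage rate $t/n$ tends to a positive constant. His proof starts from a
Gilbert-Varshamov-type bound obtained by enumerating code pairs
\cite{matsumoto13}, estimates the Gaussian and ordinary binomial
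coefficients in it, and maximizes the resulting exponent over two
variables. He notes that the bounds of Zhuang et al.\ \cite{zhuang13} are
another possible starting point. Geil et al.\ \cite[Theorem 4]{geil15}
extended the enumeration so as to treat a pair and its dual together.

There is a shorter route through results on a single code, because RGHW is
at least the generalized Hamming weight of $C_1$. One takes an existence
bound for a large constant order and raises the order by Wei's monotonicity
theorem \cite{wei91}. Such bounds are due to Helleseth et al.\
\cite{helleseth95} (see also Guruswami \cite{guruswami03}) and to Ding, Jin
and Xing \cite[Theorem 3.3]{ding14}. The last authors choose a random
parity-check matrix, show that it is likely to have full rank, bound the
number of submatrices of each deficient rank, and estimate the sum over the
ranks. For $q=2$, the study of all submatrices of a random parity-check
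matrix goes back to Ozarow and Wyner \cite{ozarow84}, who bound the rank by
exposing random vectors one at a time.\footnote{This account of
\cite{ozarow84} is from memory and has not been checked against the
original. None of our proofs depends on it.} These two works are the
closest to ours.

In this paper we also use random parity checks, together with the standard
fact that a random vector seldom lies in the span of a few others. We claim
neither idea as new. The simplification is to take the union bound directly
over the $3^n$ events that one set of columns spans another, with no sizes
fixed in advance. This gives every order $t$ at once (Lemma \ref{lem:main})
and removes the rank distribution, the full-rank estimate, the monotonicity
step and all asymptotic estimates. Matsumoto's theorem is then obtained as
Theorem \ref{th:main} by substitution. The proofs of these two statements
are the entire argument, and they cite no other result. Afterwards we
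recover the value of his asymptotic metric at positive leakage rate in
Corollary \ref{cor:metric}, and the extension by Geil et al.\ from Theorem
\ref{th:dual}.

\section{Preliminaries}
Throughout, $q$ is a prime power, $n$ and $t$ are positive integers, codes
are linear, and $\subset$ allows equality. For
$I \subset \{1,\ldots,n\}$, let $V_I$ be the space of vectors in
$\mathbf{F}_q^n$ that vanish outside $I$. The $t$-th RGHW \cite{luo05} of
$C_2 \subset C_1 \subset \mathbf{F}_q^n$, written $M_t(C_1,C_2)$, is the
least size of a set $I$ with
\begin{equation}
\dim (C_1 \cap V_I) - \dim (C_2 \cap V_I) \geq t. \label{eq:def}
\end{equation}
Such a set exists exactly when $t \leq \dim C_1 - \dim C_2$, and we then
call $t$ \emph{admissible}. Otherwise the minimum is $\infty$.

The following definition and upper bound are not used in the proof of the
main theorem.

\begin{definition}\cite[Definition 8]{matsumoto14}
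The metric $\delta_q(\tau,R_1,R_2)$ is the upper limit, as
$n\rightarrow\infty$, of the maximum of $M_t(C_1,C_2)/n$ over all
$C_2 \subset C_1 \subset \mathbf{F}_q^n$ with $\dim C_1 \geq nR_1$ and
$\dim C_2 \leq nR_2$, and all admissible $t \leq n\tau$.
\end{definition}

\begin{proposition}[Singleton bound]\label{prop:singleton}
\cite[Section IV]{luo05}
If $t$ is admissible, then $M_t(C_1,C_2) \leq n - \dim C_1 + t$.
\end{proposition}

\section{An Existential Bound on RGHW}
\begin{lemma}\label{lem:main}
For every integer $0 \leq k \leq n$ there is a $k$-dimensional code
$C_1 \subset \mathbf{F}_q^n$ such that, for all $I$ and $t$,
\begin{equation}
\dim (C_1 \cap V_I) \geq t \;\Longrightarrow\;
|I| > n-k+t-\frac{2n}{t}. \label{eq:profile}
\end{equation}
In particular, $M_t(C_1,C_2) > n-k+t-2n/t$ for every $t$ and every subcode
$C_2 \subset C_1$.
\end{lemma}
\begin{IEEEproof}
Draw $h_1,\ldots,h_n$ independently and uniformly from
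$\mathbf{F}_q^{n-k}$. For disjoint $A,B \subset \{1,\ldots,n\}$, say that
$A$ \emph{spans} $B$ if each $h_j$ with $j\in B$ is a linear combination of
the $h_i$ with $i \in A$. There are at most $q^{|A|}$ such combinations, so
this event has probability at most $q^{-|B|(n-k-|A|)}$. There are $3^n$
pairs $(A,B)$, and $3^n q^{-2n} \leq (3/4)^n < 1$. Hence we can fix the
vectors so that
\begin{equation}
A \textrm{ spans } B \;\Longrightarrow\; |B|\,(n-k-|A|) < 2n.
\label{eq:span}
\end{equation}

The solutions $x \in \mathbf{F}_q^n$ of $\sum_i x_i h_i = 0$ form a space
of dimension at least $k$. Let $C_1$ be any $k$-dimensional subspace of it.
If $\dim (C_1 \cap V_I) \geq t$, then the $h_i$ with $i\in I$ have rank at
most $|I|-t$, so some $|I|-t$ elements of $I$ span the other $t$. Now
(\ref{eq:span}) reads $t(n-k-|I|+t) < 2n$, which is (\ref{eq:profile}). The
last assertion holds because (\ref{eq:def}) implies
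$\dim (C_1 \cap V_I) \geq t$.
\end{IEEEproof}

\section{Asymptotic Analysis}
The next statement is \cite[Theorem 9]{matsumoto14}, with an explicit
bound in place of the requirement that $n$ be sufficiently large.

\begin{theorem}\label{th:main}
Let $R_1,\delta \in [0,1]$ and $0 < \tau \leq \min\{R_1,\delta\}$ satisfy
\[
\varepsilon := 1+\tau-R_1-\delta > 0,
\]
and let $0 \leq R_2 \leq R_1-\tau$. For every prime power $q$ and every
$n \geq 2/(\tau\varepsilon)$ there are codes
$C_2 \subset C_1 \subset \mathbf{F}_q^n$ with
$\dim C_1 = \lfloor nR_1 \rfloor$, $\dim C_2 = \lceil nR_2 \rceil$ and
\[
M_{\lceil n\tau \rceil}(C_1,C_2) \geq \lfloor n\delta \rfloor.
\]
\end{theorem}
\begin{IEEEproof}
Take $C_1$ from Lemma \ref{lem:main} with $k = \lfloor nR_1 \rfloor$. Since
$\varepsilon \leq 1$, we have $nR_1 - nR_2 \geq n\tau \geq 2$, so $C_1$ has
a subcode $C_2$ of dimension $\lceil nR_2 \rceil$. For any such subcode,
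\begin{align*}
M_{\lceil n\tau \rceil}(C_1,C_2)
&> n - nR_1 + n\tau - 2/\tau\\
&= n\delta + n\varepsilon - 2/\tau,
\end{align*}
and the last expression is at least $n\delta$.
\end{IEEEproof}

\begin{remark}
If $R_2 < R_1-\tau$, then $\lceil n\tau \rceil$ is admissible for all large
$n$. At the endpoint $R_2 = R_1-\tau$, rounding can make it inadmissible,
here as in \cite{matsumoto14}. The conclusion survives if the order is
replaced by $t=\min\{\lceil n\tau \rceil, \dim C_1-\dim C_2\}$. Indeed
$t > n\tau-2$, so Lemma \ref{lem:main} gives
$M_t(C_1,C_2) \geq n\delta + n\varepsilon - O(1) \geq n\delta$ for large
$n$.
\end{remark}

\begin{corollary}\label{cor:metric}
If $0<\tau\leq 1$ and $0 \leq R_2 \leq R_1 \leq 1$, then
\[
\delta_q(\tau,R_1,R_2) = \min\{1,\, 1+\tau-R_1\}.
\]
\end{corollary}
\begin{IEEEproof}
The upper bound comes from Proposition \ref{prop:singleton} and
$M_t(C_1,C_2) \leq n$. For the lower bound, apply Lemma \ref{lem:main} for
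large $n$ with $t=\lfloor n\tau \rfloor$,
$k=\max\{t,\lceil nR_1 \rceil\}$ and $C_2=\{0\}$. Then $2n/t$ is bounded,
and $(n-k+t)/n$ tends to the stated value.
\end{IEEEproof}

This is the case $\tau>0$ of \cite[Corollary 11]{matsumoto14}. The
truncation at $1$, which is not written there, matters only for
$\tau>R_1$.

\begin{remark}
The same proof gives the lower bound for constant $t$ in
\cite[Theorem 13]{matsumoto14}. Put
$H_q(x) = -x\log_q x-(1-x)\log_q(1-x)$, and suppose that $R_1\geq 0$,
$0<\delta<1$ and $R_1+\delta+H_q(\delta)/t<1$. Let
$d=\lfloor n\delta \rfloor$ and $k=\max\{t,\lceil nR_1 \rceil\}$. In the
proof of Lemma \ref{lem:main}, take the union bound over the pairs with
$|A|=d-t$ and $|B|=t$ instead. Their number is
$\binom{n}{d}\binom{d}{t} \leq q^{nH_q(d/n)}n^t$, so the total probability
is at most
\[
q^{n\,(H_q(\delta)-t(1-R_1-\delta))+o(n)}.
\]
For large $n$ this is less than $1$, and we obtain a $k$-dimensional $C_1$
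with $\dim(C_1\cap V_I)<t$ whenever $|I|=d$, hence whenever $|I|\leq d$.
Thus $M_t(C_1,C_2)>d$ for every subcode $C_2$.
\end{remark}

In secret sharing one wants both the pair and its dual to be good. For this
it suffices to use the union bound twice.

\begin{theorem}\label{th:dual}
For integers $n\geq 3$ and $0\leq k_2 \leq k_1 \leq n$ there are codes
$C_2 \subset C_1 \subset \mathbf{F}_q^n$ of dimensions $k_2$ and $k_1$ such
that, for every $t$,
\begin{align}
M_t(C_1,C_2) &> n-k_1+t-2n/t, \label{eq:primal}\\
M_t(C_2^\perp,C_1^\perp) &> k_2+t-2n/t. \label{eq:dual}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $P_2$ be a uniformly random $(n-k_2)\times n$ matrix over
$\mathbf{F}_q$, and let $P_1$ consist of its first $n-k_1$ rows. As
$2(3/4)^n<1$, we can fix $P_2$ so that the columns of $P_j$ satisfy
(\ref{eq:span}) with $k=k_j$, for both $j=1$ and $j=2$. Choose
$C_2 \subset \ker P_2$ of dimension $k_2$, and extend it inside $\ker P_1$
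to a code $C_1$ of dimension $k_1$. By the proof of Lemma \ref{lem:main},
each $C_j$ satisfies (\ref{eq:profile}) with $k=k_j$. This gives
(\ref{eq:primal}).

Now suppose that $s=\dim(C_2^\perp\cap V_J)\geq t$. Let $I$ be the
complement of $J$, and put $u=\dim(C_2\cap V_I)$. From
$C_2^\perp\cap V_J=(C_2+V_I)^\perp$ we get
\[
s = n-k_2-|I|+u = |J|-k_2+u.
\]
If $u\geq 1$, then (\ref{eq:profile}) for $C_2$ at order $u$ says that
$us<2n$, and this also holds if $u=0$. Therefore
$|J| = k_2+s-u > k_2+t-2n/t$, which proves (\ref{eq:dual}).
\end{IEEEproof}

Let $0\leq R_2<R_1\leq 1$ and $\tau,\tau^\perp \in (0,R_1-R_2]$, and take
$k_1=\lceil nR_1\rceil$ and $k_2=\lfloor nR_2\rfloor$. The orders
$\lceil n\tau\rceil$ and $\lceil n\tau^\perp\rceil$ are then admissible, so
Theorem \ref{th:dual} and Proposition \ref{prop:singleton} give
\begin{align*}
M_{\lceil n\tau\rceil}(C_1,C_2)/n &\rightarrow 1-R_1+\tau,\\
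M_{\lceil n\tau^\perp\rceil}(C_2^\perp,C_1^\perp)/n
&\rightarrow R_2+\tau^\perp.
\end{align*}
This recovers \cite[Theorem 4]{geil15}.

\section{Conclusion}
We derived Matsumoto's existence theorem, over its whole range of
parameters, from one union bound and the rank-nullity theorem. The code
$C_1$ in our proof depends only on $q$, $n$ and its dimension, and the
subcode $C_2$ is arbitrary. For each $\tau>0$, every RGHW of admissible
order $t\geq n\tau$ falls short of the Singleton bound by less than
$2/\tau$, whatever the length. Like the earlier proofs, ours establishes
existence and does not give an explicit code.

\end{document}
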